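# A short proof of posterior consistency for bounded shape constrained regression with Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khadraoui stated two almost sure consistency theorems for free-knot spline priors on uniformly bounded, shape constrained regression functions, with random design and Gaussian errors of unknown variance. This paper derives both from one elementary bound on the posterior probability of a half-space. The first gives concentration on the near minimizers of the Kullback-Leibler divergence, and allows misspecification. Besides a prior mass condition, it needs only a bounded variance and a class of regression functions that is relatively compact in $L_2$. The second gives Hellinger consistency. We obtain it from two moments of the residuals, for every prior on uniformly bounded functions that has the truth in its Kullback-Leibler support. We verify the prior mass condition for the spline priors and show that it is necessary. No uniform law of large numbers, entropy estimate or maximum likelihood estimator is used.

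*Keywords:* Bayesian regression, Shape constraints, Free-knot B-spline, Posterior consistency, Misspecification.

## 1. Introduction

The study of posterior consistency through Kullback-Leibler neighborhoods goes back to Schwartz [15]. A prior that charges these neighborhoods is weakly consistent, but it need not be Hellinger consistent [3]. The usual remedies are entropy bounds [3], summability of square roots of prior masses [19], and control of the maximum likelihood [20]. We refer to [6] for a survey, to [7] for Gaussian regression and to [17] for monotone regression. Under misspecification the target is the set where the divergence is smallest [4, 13, 14, 16].

Khadraoui [12] constructs free-knot B-spline priors under shape constraints and gives two asymptotic theorems for them. Theorem 1 of [12] concerns Kullback-Leibler neighborhoods. Its proof rests on a uniform law of large numbers derived from Vapnik-Cervonenkis theory. Theorem 2 of [12] concerns Hellinger neighborhoods. Its proof follows [20] and goes through the existence and sup-norm consistency of a constrained maximum likelihood estimator. This in turn calls on uniform Lipschitz estimates for constrained splines from other papers.

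The present paper replaces both arguments by one observation. Let $w\ge 0$ be a function of a single observation. The parameters under which $w$ has mean at most one lose their posterior mass as soon as the true mean of $\log w$ exceeds the minimal divergence (Lemma 2). The law of large numbers is applied to the one function $\log w$, however large that set of parameters may be. Finitely many choices of $w$ prove the first theorem, and two explicit choices prove the second.

The ingredients of Lemma 2 are classical. The treatment of the denominator is that of [15]. The functional $\log w$ comes from the variational formula for relative entropy [9], and $w$ is an e-variable in the sense of [11]. Covering a compactified parameter space is Wald's device [18], and exponents like that of our Theorem 1 appear under other conditions in [16]. The closest work on the misspecified case is [14], which also avoids tests and covers the model by neighborhoods. It assumes a unique minimizer of the divergence and bounds fractional moments of likelihood ratios to that minimizer by induction on the sample size. We compare with the true density instead, so no minimizer is needed and one first moment suffices.

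In the well specified case, the shortest route we know is to quote Schwartz's theorem and check that weak convergence implies strong convergence within the model [1, 2]. This route does not reach the misspecified case. Our Theorem 2 is in the same spirit, but it proves the part of Schwartz's theorem that it uses, and it needs neither shape nor smoothness. In a related regression model, residuals about the true function are used in [10, Appendix B.2.6] to exclude variances that are too large, while the exclusion of small variances is assumed. For bounded functions, an exponential moment excludes the small variances too.

Section 2 fixes the notation, and Section 3 describes the prior. Section 4 states the results and proves Lemma 2 and Theorem 2. The remaining proofs are in Section 5, and Section 6 discusses the hypotheses.

## 2. Notations and preliminaries

Let $\mu$ be the design distribution, which has a density on $[a_0,b_0]$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. For $\theta=(f,\sigma^2)\in L_2(\mu)\times[0,\infty)$, let $P_\theta$ be the law of $(x,y)$, where

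$$y=f(x)+\sigma Z,\qquad x\sim\mu,\qquad Z\sim N(0,1)\ \text{ independent of } x.$$

When $\sigma>0$, let $p_\theta(x,y)$ be the conditional density of $y$ given $x$. The observations $(x_i,y_i)$ are independent with law $P_0=P_{\theta_0}$, where $\theta_0=(f_0,\sigma_0^2)$ and $\sigma_0>0$. We write $p_0=p_{\theta_0}$ and $Pw=\int w\,dP$. "Almost surely" refers to $P_0^\infty$.

The Kullback-Leibler divergence between the joint laws is

$$K(\theta)=P_0\log\frac{p_0}{p_\theta}=\frac12\Big(\log\frac{\sigma^2}{\sigma_0^2}+\frac{\sigma_0^2}{\sigma^2}-1\Big)+\frac{\|f-f_0\|^2}{2\sigma^2}. \tag{2.1}$$

Both terms are nonnegative. Setting $K=\infty$ at $\sigma=0$ makes $K$ a continuous map from $L_2(\mu)\times[0,\infty)$ to $[0,\infty]$. Since $\log u\le u-1$, the Hellinger distance $H$ satisfies

$$H^2(\theta)=2\Big(1-P_0\sqrt{p_\theta/p_0}\Big)\le K(\theta). \tag{2.2}$$

A prior $\Pi$ is a Borel probability on $L_2(\mu)\times(0,\infty)$, with $f(x)$ taken jointly measurable in $(f,x)$. The posterior is

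$$\Pi_n(A)=\frac{\int_A L_n\,d\Pi}{\int L_n\,d\Pi},\qquad L_n(\theta)=\prod_{i=1}^n\frac{p_\theta}{p_0}(x_i,y_i).$$

The *prior mass condition at level* $\delta\in[0,\infty)$ is

$$\Pi(K<\delta+\gamma)>0\qquad\text{for all }\gamma>0. \tag{2.3}$$

Fix a spline order $k\ge3$. A knot vector $t=(t_1,\dots,t_{m+k})$ has fixed exterior knots and $\nu=m-k$ interior knots, with $a_0=t_k<t_{k+1}<\dots<t_{m+1}=b_0$. We use the following standard facts about the associated B-splines $B_1,\dots,B_m$ [8].

- They are nonnegative and sum to one on $[a_0,b_0]$, and $B_j$ vanishes outside $[t_j,t_{j+k}]$.
- If $x$ is not a knot, then $B_j(x)$ is continuous in the interior knots, as the defining recurrence shows.
- The spline $f_{\beta,t}=\sum_j\beta_jB_j$ is monotone, convex, concave or unimodal whenever its control polygon is. This polygon joins the points $(t_j^*,\beta_j)$, where $t_j^*=(t_{j+1}+\dots+t_{j+k-1})/(k-1)$. Monotone functions count as unimodal.

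## 3. The prior distribution and its support

Fix one of these shapes and constants $C,\tau_\sigma>0$. As in [12, Section 5], the shape is imposed on the whole of $[a_0,b_0]$. Let $S_t$ be the set of $\beta\in[-C,C]^m$ whose control polygon has that shape, with the peak at an index in $\{2,\dots,m-1\}$ in the unimodal case. Then $S_t$ is a finite union of polytopes

$$\{\beta\in[-C,C]^m:\ T^*\beta\ge0\}. \tag{3.1}$$

The rows of $T^*$ are signed first differences or second divided differences. They are linearly independent and continuous in $t$.

We use only one property of the truncated normal and inverse gamma laws of [12]: *given $t$, the pair $(\beta,\sigma^2)$ takes its values in $S_t\times(0,\tau_\sigma]$ and has a positive Lebesgue density there.*

The parameter space is $\Theta=\mathcal S^C\times(0,\tau_\sigma]$. In [12] the class $\mathcal S^C$ is treated sometimes as a class of splines with at most $q$ interior knots, and sometimes as a class of continuous functions approximated with ever more knots. We cover both readings.

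**(A)** We have $\nu\le q$. The interior knots are either drawn from a finite set of candidates or have a positive density given $\nu$. The class $\mathcal S^C$ consists of all $f_{\beta,t}$ with $t$ a possible knot vector and $\beta\in S_t$.

**(B)** The exterior knots equal $a_0$ and $b_0$, and for each $\Delta>0$ there is positive probability that all knot spacings are below $\Delta$. The class $\mathcal S^C$ consists of all continuous functions of the given shape with $|f|\le C$.

**Lemma 1.** *In settings (A) and (B), the class $\mathcal S^C$ is relatively compact in $L_2(\mu)$, and (2.3) holds with $\delta=\inf_\Theta K$.*

Splines play no other role in the argument.

## 4. Asymptotic consistency of the posterior

Both theorems rest on the following bound.

**Lemma 2.** *Let $\Pi$ satisfy (2.3) at level $\delta$, and let $w(x,y)\ge0$ be measurable with $P_0|\log w|<\infty$. Then, almost surely,*

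$$\limsup_{n\to\infty}\frac1n\log\Pi_n\{\theta: P_\theta w\le1\}\le\delta-P_0\log w.$$

*Proof.* Put $A=\{\theta:P_\theta w\le1\}$ and $W_n=\prod_{i\le n}w(x_i,y_i)$. By Fubini's theorem,

$$\mathbb E\Big[W_n\int_AL_n\,d\Pi\Big]=\int_A(P_\theta w)^n\,d\Pi\le1.$$

By Markov's inequality and the Borel-Cantelli lemma, almost surely $W_n\int_AL_n\,d\Pi\le n^2$ for all large $n$.

Fix $\gamma>0$. For each $\theta$ with $K(\theta)<\delta+\gamma$, the strong law gives $e^{n(\delta+\gamma)}L_n(\theta)\to\infty$ almost surely. These $\theta$ have positive prior mass, so Fubini's theorem and Fatou's lemma give $e^{n(\delta+\gamma)}\int L_n\,d\Pi\to\infty$ almost surely. Hence

$$\Pi_n(A)\le n^2e^{n(\delta+\gamma)}/W_n\qquad\text{for all large }n.$$

Finally, $n^{-1}\log W_n\to P_0\log w$ almost surely, and $\gamma$ is arbitrary. □

### 4.1. Kullback-Leibler consistency

Here $\theta_0$ need not belong to the model.

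**Theorem 1.** *Let $\mathcal F$ be relatively compact in $L_2(\mu)$ and let $\Theta=\mathcal F\times(0,\tau_\sigma]$. Let $\Pi$ be a prior on $\Theta$ that satisfies (2.3) with $\delta=\inf_\Theta K$. Then, for every $\epsilon>0$,*

$$\limsup_{n\to\infty}\frac1n\log\Pi_n(K\ge\delta+\epsilon)\le-\epsilon\qquad\text{almost surely.}$$

*In particular, $\Pi_n(K<\delta+\epsilon)\to1$ almost surely for the spline priors (A) and (B).*

The last assertion is Theorem 1 of [12], where the set $\{K<\delta+\epsilon\}$ is called $A_{2\epsilon}$. By (2.1), $K(\theta)\ge\|f-f_0\|^2/(2\tau_\sigma)$ on $\Theta$. This gives the $L_2$ corollary of [12], without its assumption of a known variance.

**Corollary 1.** *Under the conditions of Theorem 1, $\Pi_n\{\|f-f_0\|^2<2\tau_\sigma(\delta+\epsilon)\}\to1$ almost surely for every $\epsilon>0$.*

### 4.2. Strong (Hellinger) consistency

If $\theta_0\in\Theta$ then $\delta=0$, and Theorem 2 of [12] already follows from Theorem 1 and (2.2). The direct proof below shows that compactness is not needed in this case.

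**Theorem 2.** *Suppose that $|f_0|\le C$. Let $\Pi$ be any prior that is carried by $\{|f|\le C\}$ and satisfies (2.3) with $\delta=0$. Then, for all $\epsilon,\eta>0$, almost surely*

$$\Pi_n(K\ge\epsilon)\to0\qquad\text{and}\qquad\Pi_n(H>\eta)\to0$$

*exponentially fast. In particular, this holds for the spline priors (A) and (B) whenever $\theta_0\in\mathcal S^C\times(0,\tau_\sigma]$.*

*Proof.* Call a set *negligible* if its posterior mass almost surely tends to zero exponentially fast. We first show that

$$\{\theta:P_\theta\psi\le a\}\ \text{ is negligible whenever }\ \psi\ge0\ \text{ and }\ 0\le a<P_0\psi<\infty. \tag{4.1}$$

For $s>0$, this set equals $\{P_\theta w\le1\}$ with $w=(1+s\psi)/(1+sa)$. Since $0\le s^{-1}\log(1+s\psi)\le\psi$, dominated convergence gives $s^{-1}P_0\log w\to P_0\psi-a>0$ as $s\downarrow0$. Lemma 2 with a small $s$ proves (4.1).

Put $M=2C$, $g=f-f_0$ and $r=y-f_0(x)$. Under $P_\theta$ we have $r=g(x)+\sigma Z$ with $|g|\le M$. Fix $\gamma>0$.

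*(i) The set where $\sigma^2\le\sigma_0^2-\gamma$ is negligible.* On this set, with $u=4M/\gamma$,

$$P_\theta e^{ur}\le\exp\Big\{uM+\frac{u^2(\sigma_0^2-\gamma)}2\Big\}=e^{-uM}P_0e^{ur}.$$

Apply (4.1) with $\psi=e^{ur}$.

*(ii) The set where $\sigma^2+\|g\|^2/2\ge\sigma_0^2+\gamma$ is negligible.* We have $\cos z\le1-z^2/4$ for $|z|\le1$. Hence, on this set,

$$P_\theta\cos\frac rM=e^{-\sigma^2/(2M^2)}\int\cos\frac gM\,d\mu\le\exp\Big\{-\frac{\sigma^2+\|g\|^2/2}{2M^2}\Big\}\le e^{-\gamma/(2M^2)}P_0\cos\frac rM.$$

As $P_0\cos(r/M)=e^{-\sigma_0^2/(2M^2)}>0$, we can apply (4.1) with $\psi=1+\cos(r/M)$.

Outside these two sets, $|\sigma^2-\sigma_0^2|<\gamma$ and $\|g\|^2<4\gamma$. For small $\gamma$ this gives $K(\theta)<\epsilon$ by (2.1). Thus $\{K\ge\epsilon\}$ is negligible, and so is $\{H>\eta\}$ by (2.2). The last assertion follows from Lemma 1. □

## 5. Auxiliary results and proofs

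### 5.1. Proof of Lemma 1

*Proof.* Every $f\in\mathcal S^C$ is continuous and bounded by $C$. It has at most $(q+1)(k-1)$ monotone pieces in setting (A), and at most two in setting (B). The total variations are therefore uniformly bounded. By Helly's selection theorem, every sequence in $\mathcal S^C$ has a pointwise convergent subsequence. By bounded convergence, this subsequence converges in $L_2(\mu)$.

Since $K$ is continuous, (2.3) will follow if $\Pi(U\times I)>0$ for every open $U\subset L_2(\mu)$ containing some $f\in\mathcal S^C$ and every nonempty open interval $I\subset(0,\tau_\sigma]$.

Call $t$ *good* if $f_{\beta,t}\in U$ for some $\beta\in S_t$. Each polytope (3.1) contains a point where all its inequalities are strict, namely a small positive multiple of a solution of $T^*\beta=(1,\dots,1)'$. Moving $\beta$ slightly toward this point, we may assume that the inequalities are strict at $\beta$. A small cube around $\beta$ then lies in $S_t$ and is mapped into $U$. Hence $\Pi(U\times I\mid t)>0$ for good $t$. It remains to show that good knot vectors have positive probability.

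In setting (A), the knot vector of $f$ is good. With finitely many candidates, it has positive probability. With continuously distributed knots, all nearby knot vectors $t'$ are good as well. Indeed, the strict inequalities persist, and $f_{\beta,t'}\to f_{\beta,t}$ boundedly and $\mu$-almost everywhere as $t'\to t$.

In setting (B) we use Schoenberg's approximation [8], much as [5] uses Bernstein polynomials. Take $\beta_j=f(t_j^*)$. In the unimodal case, replace $\beta_1$ by $\beta_2$ and $\beta_m$ by $\beta_{m-1}$, so that the peak has an interior index. Then $\beta\in S_t$, and each $\beta_j$ is a value of $f$ on $[t_j,t_{j+k}]$. If all knot spacings are below $\Delta$, it follows that

$$|f_{\beta,t}(x)-f(x)|\le\sum_jB_j(x)\,|\beta_j-f(x)|\le\sup_{|x'-x''|\le k\Delta}|f(x')-f(x'')|.$$

By uniform continuity, every such $t$ is good once $\Delta$ is small. □

In setting (A) the same proof covers a constraint localized on a subinterval as in [12, Section 3]. The matrix $T^*$ then acts on a block of consecutive coefficients, and this block is unchanged when the interior knots move slightly to the right.

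### 5.2. Proof of Theorem 1

*Proof.* By continuity of $K$, the set

$$F=\{\theta\in\overline{\mathcal F}\times[0,\tau_\sigma]:K(\theta)\ge\delta+\epsilon\}$$

is compact. Fix $c<\delta+\epsilon$. For $\theta_1=(f_1,\sigma_1^2)\in F$ and $N\ge2$, put

$$w=\begin{cases}(1-1/N)\min(p_0/p_{\theta_1},\,N),&\sigma_1>0,\\[2pt] N\min(|y-f_1(x)|,\,1),&\sigma_1=0.\end{cases}$$

In both cases $P_{\theta_1}w<1$, and $\log w$ is $P_0$-integrable. In the second case the integrability holds because $p_0$ is bounded and $\log|z|$ is integrable near $0$. As $N\to\infty$, monotone convergence gives $P_0\log w\uparrow K(\theta_1)>c$. Choose $N$ such that $P_0\log w>c$.

The function $w$ is bounded, and continuous in $y$. Therefore

$$\theta\mapsto P_\theta w=\mathbb E\,w\big(x,f(x)+\sigma Z\big)$$

is continuous, by bounded convergence along subsequences on which $f$ converges $\mu$-almost everywhere. So $\{\theta:P_\theta w<1\}$ is an open neighborhood of $\theta_1$.

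Finitely many of these neighborhoods cover $F$. Applying Lemma 2 to each of them gives

$$\limsup_{n\to\infty}\frac1n\log\Pi_n(F)\le\delta-c\qquad\text{almost surely.}$$

Let $c\uparrow\delta+\epsilon$ along a sequence. The assertion about splines follows from Lemma 1. □

## 6. Discussion

The prior mass condition is necessary in both theorems. In Theorem 1 this is clear, since a set of prior mass zero has posterior mass zero. For the same reason, Hellinger consistency requires $\Pi(H\le\eta)>0$ for all $\eta>0$. Now

$$1-\frac{H^2(\theta)}2=\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\int\exp\Big\{-\frac{(f-f_0)^2}{4(\sigma^2+\sigma_0^2)}\Big\}\,d\mu,$$

and both factors are at most one. Thus $H\to0$ forces $\sigma\to\sigma_0$ and $f\to f_0$ in measure. For uniformly bounded $f$ this gives $K\to0$, so (2.3) must hold with $\delta=0$.

It follows that the readings (A) and (B) of [12] cannot be mixed. With a fixed finite set of candidate knots, the prior lives on a finite-dimensional, hence closed, space of piecewise polynomials. The increasing convex function $f_0(x)=Ce^{x-b_0}$ lies outside that space. Both theorems would therefore be false for this prior if $\mathcal S^C$ meant all continuous increasing, or all continuous convex, functions bounded by $C$.

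Avoiding a uniform law of large numbers also removes a gap. For fixed $f$, the difference $-n^{-1}\log L_n(\theta)-K(\theta)$ depends on $\sigma$ through the term

$$\frac1{2\sigma^2}\Big\{\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2-P_0\big(y-f(x)\big)^2\Big\},$$

which is almost surely unbounded as $\sigma\to0$. The uniform convergence asserted in Lemma 3 of [12] thus fails near $\sigma=0$. In Section 5.2 these parameters are handled by the second choice of $w$.

Finally, boundedness cannot replace compactness when $\delta>0$, as an example in the spirit of [3] shows. Let $\mu$ be uniform on $[0,1]$, $f_0=0$ and $\sigma=\sigma_0=1$. Put $\kappa=\mathbb E\log\cosh Z>0$, and choose $b\in(0,1)$ with $b^2>1-2\kappa$. Give prior mass $1/2$ to $f\equiv b$. With the remaining mass, draw $N$ with probability proportional to $N^{-2}$, and let $f$ take independent uniform signs on $N$ equal cells. Then $K=\delta=b^2/2$ at the constant $b$, and $K=1/2$ at all the other functions. By the Borel-Cantelli lemma, for all large $n$ the points $x_1,\dots,x_n$ lie in distinct cells when $N=n^4$. Consequently

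$$\int L_n\,d\Pi\ge\text{const}\cdot n^{-8}\prod_{i=1}^ne^{-1/2}\cosh y_i=e^{-n(1/2-\kappa+o(1))},$$

whereas $L_n(b,1)=e^{-n(b^2/2+o(1))}$. The posterior mass of the minimizer tends to zero although (2.3) holds. The shape constraint, or the bound on the number of knots, thus matters for consistency only under misspecification.
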